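# Link Recommendation in Nearly Linear Time for Every Seed Set and Every Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Social platforms can enlarge the audience of a group of users by recommending links to them. In influence maximization with augmentation (IMA), we are given an independent cascade network with $n$ nodes and $m$ edges, a seed set $S$, and a set $E_{\mathcal C}$ of candidate edges leaving $S$. The task is to insert $k$ candidates so as to maximize the expected spread of $S$. Chen, Song and Tang obtain a $(1-1/\mathrm e-\varepsilon)$-approximation in $\tilde O(k^2(m+n)/\varepsilon^2+k|E_{\mathcal C}|)$ time, provided that no single node is more influential than $S$.

We show that both this assumption and the polynomial dependence on $k$ can be removed. Our algorithm, TRAIL, achieves the same ratio with high probability in $\tilde O((m+n+|E_{\mathcal C}|)/\varepsilon^{17})$ time on every directed network. The main obstacle is that a single marginal gain is #BIS-hard to estimate. We prove that greedy selection may ignore the part of each gain that comes from rare cascades. The result is theoretical, and its constants and logarithmic factors are large.

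## 1 Introduction

Content spreads through an online social network along the links between its users. A campaign can exploit this by choosing where the content starts, which is the influence maximization (IM) problem [14]. A platform can also change the network by recommending new links.

D'Angelo et al. [8] formalize the second option as influence maximization with augmentation (IMA). Chen, Song and Tang [5] make it scalable with their AIS algorithm, which is based on reverse influence sampling. AIS returns a $(1-1/\mathrm e-\varepsilon)$-approximation with probability $1-\delta$ in time

$$O\Big(\frac{\sigma(\{v^\circ\})}{\sigma(S)}\cdot\frac{k^2(m+n)\log(n/\delta)}{\varepsilon^2}+k|E_{\mathcal C}|\Big),\tag{1}$$

where $\sigma$ is the expected spread and $v^\circ$ is the most influential node. Their headline bound assumes $\sigma(\{v^\circ\})\le\sigma(S)$. This fails when small accounts are promoted in a network that also contains celebrities, and the ratio can then be of order $n$. We ask: *must link recommendation become slower when the seeds are weak or the budget is large?*

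There are two difficulties. First, a candidate may owe its value to a tiny chance of reaching a celebrity, so ordinary sampling needs many expensive samples to notice it. Second, a candidate helps only where the current cascade fails. A probability-one link to a node $v$ without out-edges has marginal gain $\Pr[S\text{ does not reach }v]$. This is two-terminal unreliability, which is #BIS-hard to approximate [11]. A fast algorithm with small relative error on all marginal gains is therefore unlikely to exist.

**Contributions.** We answer the question in the negative, up to polylogarithmic factors, under the independent cascade (IC) model.

1. We prove a trimming theorem. View the gain of each candidate as a random function of the current cascade, and cap it at its upper $\eta$-quantile. The capped gains still satisfy the inequality behind the greedy analysis, up to an $O(\eta^{1/10}\log(2k))$ fraction of the optimum.
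2. We give TRAIL (**TR**immed g**A**ins for **I**nserting **L**inks). For every seed set and budget, it returns a $(1-1/\mathrm e-\varepsilon)$-approximation with probability $1-\delta$ in $\tilde O((m+n+|E_{\mathcal C}|)/\varepsilon^{17})$ time. For fixed $\varepsilon$, this is nearly linear in the input size.

**Organization.** Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 develops the algorithm and Section 5 analyzes it. Section 6 concludes.

## 2 Related Work

### 2.1 Influence Maximization

Kempe et al. [14] introduce the greedy approach to IM. Borgs et al. [2] accelerate it with reverse reachable (RR) sets. The standard bounds for this approach contain a factor $k$, which Seddighin [18] and Zhang [21] have recently removed. In IM every node may be seeded, so the optimum is at least $\sigma(\{v^\circ\})$. IMA lacks this property, because an influential node may be accessible only through weak links.

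### 2.2 Diffusion-Aware Link Insertion

D'Angelo et al. [8] prove that the IMA objective is submodular and apply Monte-Carlo greedy selection. After AIS [5], Chen and Tang study further scalability improvements [6] and uncertain seeds [7]. We know of no published bound for IMA that is nearly linear for all seed sets and budgets.

### 2.3 Reliability and Gluing

Feng, Fu and Guo [10] approximate directed two-terminal reliability in $\tilde O(mn/\varepsilon^2)$ time. They restart searches from saved states and handle nodes in decreasing order of reliability. Our sampling subroutine shares both features. It is an instance of the RESTART splitting method [20].

Theorem 4.2 is a directed, approximate relative of the gluing inequality of Kozma and Nitzan [15], which has now been proved for undirected graphs (see [13]). Our argument uses important cuts [4, 16], through the anti-isolation lemma in the form of Pilipczuk and Wahlström [17].

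## 3 Preliminaries

This section defines the problem and its fractional version, and recalls a fact about cuts. Table 1 lists the main notation.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $\sigma(A,S)$ | Expected spread of $S$ after inserting $A$ |
| $M$ | Input size $m+n+\lvert E_{\mathcal C}\rvert$ |
| $C$, $R_u$ | Nodes reached from the source; nodes that reach $u$ |
| $F(x)$ | Spread of a fractional solution $x$ |
| $Y_a(C)$ | Gain of candidate $a$ given the cascade $C$ |
| $T_a(x)$ | Trimmed marginal gain of $a$ |

### 3.1 Problem Definition

Let $G=(V,E)$ be a directed graph. In the IC model each edge $e$ is independently *live* with probability $p_e$. The spread $\sigma_G(S)$ is the expected number of nodes reachable from $S$ along live edges, including $S$ itself.

**Definition 3.1 (IMA [8]).** Given $G$, a nonempty seed set $S$, candidates $E_{\mathcal C}\subseteq(S\times V)\setminus E$ with their probabilities, and $1\le k\le|E_{\mathcal C}|$, find $A\subseteq E_{\mathcal C}$ with $|A|\le k$ that maximizes $\sigma(A,S)$.

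The optimal value is $\mathrm{OPT}\ge1$. Arithmetic operations and biased coin flips have unit cost. The notation $\tilde O$ hides powers of $\log(M/(\varepsilon\delta))$.

### 3.2 A Fractional Greedy Framework

Represent each candidate $a$ with head $v$ by a new node, also called $a$, with one edge to $v$ of probability $p_a$. Seeds are always active, so inserting the candidate is equivalent to activating this node. Only nodes of $V$ count toward the spread.

For $x\in\mathbb R_{\ge0}^{E_{\mathcal C}}$, add a source $s$. It has an edge of probability $1$ to each seed and an edge of probability $1-\mathrm e^{-x_a}$ to each candidate $a$. This is the Poisson relaxation of [9]. In the live-edge graph, let $C$ be the set reached from $s$ and let $R_u$ be the RR set of nodes that reach $u$. Write $x(R_u)=\sum_{a\in R_u\cap E_{\mathcal C}}x_a$, and define

$$F(x)=\sum_{u\in V}\Pr[s\in R_u]=\sum_{u\in V}\mathbb E\big[1-\mathbf 1\{R_u\cap S=\emptyset\}\,\mathrm e^{-x(R_u)}\big].\tag{2}$$

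For a node set $D$ and a candidate $a$ with head $v$, let $Y_a(D)=p_a\,\sigma_{G-D}(\{v\})$ if $a,v\notin D$, and $Y_a(D)=0$ otherwise. This function is nonincreasing in $D$.

**Lemma 3.2.**

(a) *For every candidate $a$,*
$$\sum_{u\in V}\Pr[a\in R_u,\ s\notin R_u\mid C]=Y_a(C),\qquad \partial_aF(x)=\mathbb E\,Y_a(C).$$
*Moreover, $\partial_aF$ is nonincreasing in $x$.*

(b) *Let $\|x\|_1\le k$. Form $A$ by $k$ independent draws, each yielding $a$ with probability $x_a/k$ and nothing with the remaining probability. Then $\mathbb E\,\sigma(A,S)\ge F(x)$.*

*Proof.* (a) The event in the sum says that $a$ reaches $u$ by a path avoiding $C$. Given $C$, the edges with tails outside $C$ keep their original law. This proves the first identity. The other claims follow by differentiating (2).

(b) We have $\sigma(A,S)=\sum_u\Pr[R_u\cap(S\cup A)\ne\emptyset]$. Given $R_u$, all draws miss it with probability $(1-x(R_u)/k)^k\le\mathrm e^{-x(R_u)}$. ∎

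### 3.3 Important Cuts

Fix distinct nodes $z,u$ of a directed multigraph $g$. An edge set $X$ is a *cut* if $z$ does not reach $u$ in $g-X$. The next lemma is the standard bound on important cuts, applied to the reversed graph.

**Lemma 3.3 ([4, 16]; see [12, Chapter 8]).** *For each $j$ there is a family of at most $4^j$ cuts, each of size at most $j$, with the following property. For every cut $X$ with $|X|\le j$, the family contains a cut $X'$ such that every node reaching $u$ in $g-X$ also reaches $u$ in $g-X'$.*

Let $B$ be a node set and $a\in B$. An edge set *isolates* $a$ if, after its removal, $a$ is the one and only node of $B$ that reaches $u$.

**Lemma 3.4 (Anti-isolation [17]).** *At most $(j+1)4^{j+1}$ nodes of $B$ can be isolated by removing at most $j$ edges.*

*Proof.* Add a node $z$ with an edge to each node of $B$. If $X$ isolates $a$, then $X\cup\{(z,a)\}$ is a cut after whose removal $a$ still reaches $u$. The cut that Lemma 3.3 provides for it must therefore contain $(z,a)$. The family for size $j+1$ has at most $(j+1)4^{j+1}$ edges in total. ∎

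## 4 A Nearly Linear Time Algorithm for IMA

The marginal gain $\mathbb E\,Y_a(C)$ may be dominated by rare, unusually small cascades $C$. We first show that these cascades can be ignored. We then show how to evaluate all $Y_a(C)$ for one sampled cascade, and finally combine the two tools.

### 4.1 Trimming the Marginal Gains

For the next two results, consider any finite directed multigraph with independent edges and two nodes $s,u$. For a live-edge graph $g$, let $C=C(g)$ be the set reached from $s$ and let $R=R(g)$ be the set that reaches $u$. A family of node sets is *down-closed* if it contains all subsets of its members. Put
$$\gamma=2/9,\qquad c=1/10.$$

Fix a node set $B$ with $s\notin B$. For $a\in B$, let $I_a$ be the event $R\cap(B\cup\{s\})=\{a\}$. Let $\rho_a(g)$ be the least number of edges whose removal from $g$ makes $I_a$ hold, or $\infty$ if this is impossible. By Lemma 3.4, every $g$ satisfies

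$$\sum_{a\in B}\gamma^{\rho_a(g)}\le\sum_{j\ge0}(j+1)4^{j+1}\gamma^j=324.\tag{3}$$

**Lemma 4.1.** *Suppose all edge probabilities are at most $1/20$. For $a\in B$ and a down-closed family $\mathcal U$,*
$$\Pr[I_a,\ C\in\mathcal U]\le\Pr[C\in\mathcal U]^{c}\,\Big(\Pr[I_a]+\mathbb E\big[\gamma^{\rho_a}\mathbf 1\{s\in R\}\big]\Big).$$

*Proof.* We explore from $s$. Each step takes an unprocessed edge whose tail is reachable from $s$ through edges already found live. It either *tests* the edge, revealing its state, or *sets it aside* without revealing it. The choice depends only on the history, so untested edges keep their original law.

Let $X$ be the set of edges set aside so far. Let $N$ be the number of live edges of $X$ with head in $R(g-X)$. Define
$$w=\gamma^N\,\mathbf 1\{I_a\text{ holds in }g-X,\ C(g-X)\in\mathcal U\}.$$
Conditionally on the history, put
$$\mu=\mathbb E\,w,\qquad d=\Pr[C(g-X)\in\mathcal U],\qquad \Phi=\mu\,d^{-c}.$$
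Here $\mu\le d$, and we set $\Phi=0$ when $\mu=0$. We show that at each step one of the two choices does not decrease $\Phi$ in expectation.

*One step.* Let $e=(y,z)$ be the next edge, with probability $p$, and let $h=g-X-e$. Use subscripts $0$ and $1$ for the values obtained when $e$ is tested and found blocked or live, respectively. Since $\mathcal U$ is down-closed, $d_1\le d_0$.

Fix the states of all other edges, and suppose $w_1>0$. Then $s\notin R(h+e)$. Since $s$ reaches $y$ in $h$, it follows that $z\notin R(h+e)$, and hence $R(h+e)=R(h)$. Also $C(h)\subseteq C(h+e)\in\mathcal U$. Therefore
$$w_1\le w_0\,\mathbf 1\{z\notin R(h)\}.\tag{4}$$

If $\mu_0=0$, then $\Phi=0$ and either choice works. Otherwise write $\mu_1=(1-\beta)\mu_0$ and $d_1=(1-\theta)d_0$, with $\beta,\theta\in[0,1]$. Then
$$\Phi=\Phi_0\,(1-p\beta)(1-p\theta)^{-c}.$$

*Case 1: $\beta\ge(1-p)\theta/2$.* Set $e$ aside. The new value of $d$ is $d_0$. By (4), the new value of $\mu$ is
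$$\mathbb E\big[w_0\big(1-p(1-\gamma)\mathbf 1\{z\in R(h)\}\big)\big]\ge\mu_0(1-p\beta+\gamma p\beta)\ge\mu_0(1-p\beta)(1+\gamma p\beta).$$
So $\Phi$ does not decrease, because
$$(1-p\theta)^{-c}\le1+\frac{cp\theta}{1-p\theta}\le1+\frac{2c}{(1-p)^2}\,p\beta\le1+\gamma p\beta .$$
The last step uses $0.2/0.95^2<2/9$.

*Case 2: $\beta<(1-p)\theta/2$.* Test $e$. Here $\mu_1>0$, so $\theta<1$. Let $q=p(1-\beta)/(1-p\beta)$, so that $q\ge p(1-\beta)$. By the AM–GM inequality, the expected new value of $\Phi$ is
$$\Phi_0(1-p\beta)\big(1-q+q(1-\theta)^{-c}\big)\ge\Phi_0(1-p\beta)(1-\theta)^{-cq}.$$
With $\psi(\theta)=-\ln(1-\theta)$, it remains to check that $q\,\psi(\theta)\ge\psi(p\theta)$. Using $2(i-1)\ge i$ for $i\ge2$,
$$q\,\psi(\theta)\ge p\theta+p\sum_{i\ge2}\Big(\frac1i-\frac{1-p}{2(i-1)}\Big)\theta^i\ge p\theta+\sum_{i\ge2}\frac{p^2\theta^i}{i}\ge\psi(p\theta).$$

*The end of the exploration.* After finitely many steps no edge is available. Then $C(g-X)$ is known, so $d\in\{0,1\}$ and $\Phi=\mu$. The initial value of $\Phi$ is thus at most the expectation of the final $w$.

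Suppose the final $w$ is positive. Removing from $g$ the $N$ live edges of $X$ with head in $R(g-X)$ leaves a graph whose RR set is $R(g-X)$. Hence $\rho_a\le N$. If $N=0$, then $I_a$ holds in $g$. If $N\ge1$, then $s\in R(g)$, since $s$ reaches the tail of every edge of $X$. So
$$w\le\mathbf 1\{I_a\}+\gamma^{\rho_a}\mathbf 1\{s\in R\}.$$
Initially $\mu=\Pr[I_a,C\in\mathcal U]$ and $d=\Pr[C\in\mathcal U]$, which gives the lemma. ∎

Write $K(h)=2000(2+\log_2h)$.

**Theorem 4.2.** *Let $H$ be a nonempty node set and $K=K(|H|)$.*

(a) *Suppose $s\notin H$. For each $a\in H$, let $\mathcal U_a$ be down-closed with $\Pr[C\in\mathcal U_a]\le\eta$. Then*
$$\Pr\big[s\notin R,\ R\cap H\ne\emptyset,\ C\in\mathcal U_a\text{ for all }a\in R\cap H\big]\le K\eta^{c}\,\Pr[R\cap H\ne\emptyset].$$

(b) *If $\Pr[a\in C]\ge\lambda$ for all $a\in H$, then $\lambda\Pr[R\cap H\ne\emptyset]\le11K\Pr[s\in R]$.*

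*Proof.* We may take $\eta=\max_a\Pr[C\in\mathcal U_a]$ and $\lambda=\min_a\Pr[a\in C]$. Both inequalities are then continuous in the edge probabilities, so assume that all of these are below $1$. Each edge can now be replaced by parallel edges of probability at most $1/20$ without changing the law of $(C,R)$.

We subsample $H$ as in [19]. Choose $i$ uniformly from $\{0,\dots,\lceil\log_2|H|\rceil\}$, and put each node of $H$ in $B$ independently with probability $2^{-i}$. Consider a fixed subset of $H$ of size $b\ge1$. For $i=\lceil\log_2b\rceil$, it meets $B$ in exactly one node with probability $b2^{-i}(1-2^{-i})^{b-1}\ge1/(2\mathrm e)$. Over the choice of $i$, this probability is at least $324/K$.

(a) Since $\rho_a=0$ on $I_a$, the bracket in Lemma 4.1 is at most $\mathbb E\,\gamma^{\rho_a}$. The probability to be bounded is therefore at most
$$\frac K{324}\,\mathbb E_B\sum_{a\in B}\Pr[I_a,\ C\in\mathcal U_a]\le\frac{K\eta^c}{324}\,\mathbb E\sum_{a\in B}\gamma^{\rho_a}.$$
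The last sum vanishes when $R\cap H=\emptyset$, and is otherwise bounded by (3).

(b) Deleting $s$ from $H$ does not change the event $\{s\notin R,\ R\cap H\neq\emptyset\}$, so assume $s\notin H$ when bounding its probability. Apply Lemma 4.1 to the family of sets that omit $a$. The event $I_a$ implies $a\notin C$, and $(1-\lambda)^c\le1/(1+c\lambda)$. Hence
$$c\lambda\Pr[I_a]\le\mathbb E\big[\gamma^{\rho_a}\mathbf 1\{s\in R\}\big].$$
Sum over $a\in B$, use (3), and average over $B$. This gives $c\lambda\Pr[s\notin R,\ R\cap H\ne\emptyset]\le K\Pr[s\in R]$. Adding the event $s\in R$ proves the claim. ∎

We return to IMA and fix $\eta=(\varepsilon/K(k))^{10}$. For a fractional solution $x$, define the cap and the *trimmed gain* of candidate $a$ by
$$\tau_a=\min\{y\ge0:\Pr[Y_a(C)>y]\le\eta\},\qquad T_a(x)=\mathbb E\min\{Y_a(C),\tau_a\}.$$
Since $\Pr[Y_a(C)\ge\tau_a]\ge\eta$, we have $T_a\ge\eta\tau_a$. As $x$ grows, $Y_a(C)$ decreases stochastically, so $\tau_a$ and $T_a$ are nonincreasing in $x$.

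**Theorem 4.3 (Trimming).** *For every $x$ and every set $O$ of at most $k$ candidates,*
$$\sum_{a\in O}T_a(x)\ge(1-\varepsilon)\,\sigma(O,S)-F(x).$$

*Proof.* The family $\mathcal U_a=\{D:Y_a(D)>\tau_a\}$ is down-closed and contains $C$ with probability at most $\eta$. For each $u\in V$, Theorem 4.2(a) and a union bound give
$$\Pr[s\notin R_u,\ R_u\cap O\ne\emptyset]\le\varepsilon\Pr[R_u\cap O\ne\emptyset]+\sum_{a\in O}\Pr[a\in R_u,\ s\notin R_u,\ C\notin\mathcal U_a].$$
Sum over $u$. The left side totals at least $\sigma(O,S)-F(x)$, and the first term on the right totals at most $\varepsilon\sigma(O,S)$. By Lemma 3.2(a), the term for $a$ totals $\mathbb E[Y_a(C)\mathbf 1\{Y_a(C)\le\tau_a\}]\le T_a(x)$. ∎

### 4.2 Accelerating Reverse Sampling by Splitting

To evaluate every $Y_a(C)$, we need the influence of every node of $G-C$.

**Lemma 4.4.** *In any IC network with at most $n$ nodes and $m$ edges, all values $\sigma(\{v\})$ can be estimated simultaneously within a factor $1\pm\varepsilon$, with probability $1-\delta$, in $\tilde O((m+n)/\varepsilon^2)$ time.*

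The rest of this subsection proves the lemma.

**Reduction to one target.** Delete all edges of probability below $\varepsilon/n^3$. Each spread is at least $1$ and drops by at most $\varepsilon$. Add a sink $t$ with an edge of probability $\varepsilon/n$ from every node, and put $r(v)=\Pr[v\text{ reaches }t]$. A cascade of size $b$ reaches $t$ with probability $1-(1-\varepsilon/n)^b$. Thus $n\,r(v)/\varepsilon$ lies between $(1-\varepsilon)^2\sigma(\{v\})$ and $\sigma(\{v\})$.

Next, replace each edge by a path of $O(\log(n/\varepsilon))$ edges whose probabilities are at least $1/2$ and have the same product. The new graph has size $M'=\tilde O(m+n)$. All its nodes satisfy $r(v)\ge2^{-L}$, where $L=\lceil\log_2(n^4/\varepsilon^2)\rceil$. It remains to estimate $r$.

**The split search.** Give each node a level $\ell(v)\in\{0,\dots,L\}$, with $\ell(t)=0$, and give each edge the level of its tail. A search maintains a set $R$, initially $\{t\}$. An edge is *pending* if it is untested and its head is in $R$.

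A *plain step* tests a pending edge of the largest level, breaking ties in a fixed order. If the edge is live and its tail is not in $R$, the tail is added to $R$. Plain steps alone generate the RR set of $t$. Algorithm 1 repeats the parts of this search that take place at large levels.

> **Algorithm 1: Split($j$)**
>
> 1. **while** some pending edge has level at least $j$:
> 2. &emsp;**if** the largest pending level is $j$, make one plain step;
> 3. &emsp;**else** save the state, run Split($j+1$), restore the state, and run Split($j+1$) again with fresh coins.

For $v\ne t$, let $Z_v$ be $2^{-\ell(v)}$ times the number of additions of $v$ during Split(0), including those later undone. Let $H_j$ be the set of nodes of level at most $j$, and let $h_j(v)=\Pr[v\text{ reaches }H_j]$.

**Lemma 4.5.** *An edge $(y,z)$ is tested $2^{\ell(y)}r(z)$ times in expectation. For $v\neq t$,*
$$\mathbb EZ_v=r(v),\qquad \mathbb EZ_v^2\le r(v)\Big(2^{-\ell(v)}+3\sum_{j<\ell(v)}2^{-j}h_j(v)\Big).$$

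*Proof.* If undone work is ignored, Split($j$) makes plain steps until no pending edge has level $j$ or more.

Whenever Split($j$) evaluates Line 1, every pending edge of level above $j$ has its head in $H_j$. This holds at the start of Split(0) and is inherited by recursive calls. Line 2 preserves it because it adds only nodes of level $j$. Line 3 leaves no pending edge above level $j$.

Suppose $v\notin R$ at such a moment. To be added by later plain steps, $v$ needs a live path of untested edges that ends with a pending edge. That edge has an endpoint in $H_j$. Hence, at Line 1,
$$\Pr[\text{later plain steps add }v\mid\text{current state}]\le h_j(v).\tag{5}$$

Consider a call Split($j$) with $j\le\ell(v)$, and condition on its initial state. Let $\pi$ be the probability that its retained steps add $v$. Let $Z$ be $2^{j-\ell(v)}$ times the number of all additions of $v$ during the call. We show by downward induction on $j$ that $\mathbb EZ=\pi$ and $\mathbb EZ^2\le\Gamma_j\pi$, where
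$$\Gamma_{\ell(v)}=1,\qquad\Gamma_j=\Gamma_{j+1}/2+3h_j(v).$$

For $j=\ell(v)$, only Line 2 of the call itself can add $v$, so $Z$ is an indicator with mean $\pi$.

For $j<\ell(v)$, write $Z=\sum_i\xi_i$, where $\xi_i$ is the average of the values of the two calls in the $i$-th execution of Line 3. Given the past, these calls are independent. Each has mean $\pi_i$, the probability that the retained steps of the second call add $v$. Therefore $\mathbb EZ=\mathbb E\sum_i\pi_i=\pi$.

By (5), $\pi_i\le h_j(v)$. For the same reason, the conditional mean of $\sum_{i'>i}\xi_{i'}$ after the $i$-th pair of calls is at most $h_j(v)$. So
$$\mathbb EZ^2\le\mathbb E\sum_i\Big(\frac{\Gamma_{j+1}\pi_i+\pi_i^2}{2}+2h_j(v)\pi_i\Big)\le\Gamma_j\pi .$$
Taking $j=0$ gives both moments. The same induction for the mean applies to tests of $(y,z)$, which the plain search tests with probability $r(z)$. ∎

*Proof of Lemma 4.4.* For $J\le L$, call the levels *$J$-valid* if they are all at most $J$ and

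- $r(v)\le3\cdot2^{-\ell(v)}$ for every $v$;
- $r(v)\ge2^{-\ell(v)-1}$ whenever $\ell(v)<J$.

Suppose the levels are $J$-valid. For $j<J$, apply Theorem 4.2(b) to the reversed graph with source $t$. It gives $2^{-j}h_j(v)\le22K(M')\,r(v)$. Lemma 4.5 then yields $\mathbb EZ_v^2=O(L\log M')\,4^{-\ell(v)}$.

Each node is added at most three times in expectation. Each edge $(y,z)$ is tested at most six times in expectation, since Harris's inequality gives $r(y)\ge r(z)/2$. Every call contains a test, and the recursion depth is at most $L+1$. With pending edges kept in a heap with an undo log, one run takes $\tilde O(M')$ expected time.

By Chebyshev's inequality, the mean of $O(\alpha^{-2}L\log M')$ runs is within $\alpha2^{-\ell(v)}$ of $r(v)$ with probability at least $0.9$. Abort such a batch, reporting zeros, if it exceeds ten times its expected-time bound. It is still accurate for each $v$ with probability at least $0.8$. The median of $O(\log(M'L/\delta))$ batches is then accurate for all nodes with probability $1-\delta/(L+1)$. The worst-case time is $\tilde O(M'/\alpha^2)$.

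The all-zero levels are $0$-valid. Given $J$-valid levels, estimate with $\alpha=1/2$, and raise each node $v\ne t$ of level $J$ whose estimate is below $2^{-J}$ to level $J+1$. The result is $(J+1)$-valid. After $L$ stages, every node satisfies $r(v)\ge2^{-\ell(v)-1}$. A last estimate with $\alpha=\varepsilon/2$ has relative error $\varepsilon$. Running the whole procedure with $\varepsilon/3$ in place of $\varepsilon$ proves the lemma. ∎

### 4.3 Putting It Together

We now compute scores that never exceed the true gains and are nearly as large as the trimmed gains.

**Lemma 4.6.** *Given $x$, one can compute in $\tilde O(M/\varepsilon^{15})$ time scores that, with probability $1-\delta$, satisfy*
$$(1-\varepsilon)\,T_a(x)\le\widehat\Delta_a(x)\le\partial_aF(x)\qquad\text{for all }a\in E_{\mathcal C}.$$

*Proof.* Let $\alpha=\varepsilon/4$. Sample $\nu$ batches of $b$ independent cascades $C$ each, where
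$$\nu=\Big\lceil\frac2\alpha\ln\frac{3|E_{\mathcal C}|}{\delta}\Big\rceil,\qquad b=\Big\lceil\frac{2}{\eta\alpha^2}\ln\frac{3\nu|E_{\mathcal C}|}{\delta}\Big\rceil.$$
Let $\bar Y_a$ be the smallest batch mean of $Y_a(C)$.

By Markov's inequality, $\bar Y_a>(1+\alpha)\partial_aF$ has probability at most $(1+\alpha)^{-\nu}$. For the other direction we may assume $\tau_a>0$. The variable $\min\{Y_a,\tau_a\}/\tau_a$ lies in $[0,1]$ and has mean at least $\eta$. By the Chernoff bound, $\bar Y_a<(1-\alpha)T_a$ has probability at most $\nu\,\mathrm e^{-b\eta\alpha^2/2}$. Both probabilities are at most $\delta/(3|E_{\mathcal C}|)$.

For each sampled $C$, apply Lemma 4.4 to $G-C$ with error $\alpha$ and failure probability $\delta/(3\nu b)$. This gives every $\bar Y_a$ within a factor $1\pm\alpha$. Dividing by $(1+\alpha)^2$ gives the scores, since $(1-\alpha)^2/(1+\alpha)^2\ge1-\varepsilon$. There are $\nu b=\tilde O(\varepsilon^{-13})$ cascades, each costing $\tilde O(M/\varepsilon^2)$. ∎

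TRAIL uses these scores in a greedy procedure with decreasing thresholds [1]. It raises all promising coordinates together, as Chekuri and Quanrud do [3].

The thresholds are $n,(1-\varepsilon)n,(1-\varepsilon)^2n,\dots$, ending with the first one that is at most $\varepsilon/k$. Let $Q$ be their number times $\lceil2+\varepsilon^{-1}\ln|E_{\mathcal C}|\rceil$, and let $\zeta=1/\lceil Q/\varepsilon\rceil$. For a point $x$, a threshold $\lambda$ and a nonempty candidate set $W$, put
$$x^{(i)}=x+\frac{i\zeta}{|W|}\mathbf 1_W,\qquad W_i=\{a\in W:\widehat\Delta_a(x^{(i)})\ge\lambda\}.$$
An index $i\ge0$ is *good* if $|W_i|\ge(1-\varepsilon)|W|$, and $-1$ is good by convention. Within an iteration, the scores for an index are computed with fresh coins when first needed and are then kept.

> **Algorithm 2: TRAIL**
>
> **Input:** $G,S,E_{\mathcal C},k,\varepsilon,\delta$. **Output:** at most $k$ edges.
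>
> 1. $\varepsilon\gets\varepsilon/10$; $x\gets0$.
> 2. **for** each threshold $\lambda$, in decreasing order:
> 3. &emsp;$W\gets E_{\mathcal C}$.
> 4. &emsp;**while** $W\ne\emptyset$:
> 5. &emsp;&emsp;$i^*\gets(k-\|x\|_1)/\zeta$.
> 6. &emsp;&emsp;**if** $i^*$ is good, set $x\gets x^{(i^*)}$ and go to Line 9.
> 7. &emsp;&emsp;By bisection, find $i\in\{0,\dots,i^*\}$ such that $i-1$ is good and $i$ is not.
> 8. &emsp;&emsp;$(x,W)\gets(x^{(i)},W_i)$.
> 9. Draw $\lceil\varepsilon^{-1}\ln(3/\delta)\rceil$ sets $A$ as in Lemma 3.2(b).
> 10. **return** the set with the largest estimate of $\sigma(A,S)$.

The index $i^*$ is an integer because $k$ and $\|x\|_1$ are multiples of $\zeta$. Bisection needs no monotonicity here: it only maintains a good lower index and an upper index that is not good. In Line 10, insert $A$, add a new node with probability-one edges to $S$, and apply Lemma 4.4. That node has influence $\sigma(A,S)+1$, so the additive error is at most $2\varepsilon\,\mathrm{OPT}$.

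## 5 Theoretical Analysis

We now prove the guarantee of TRAIL and compare it with that of AIS.

### 5.1 Analysis of TRAIL

**Theorem 5.1.** *For every IMA instance under the IC model and all $\varepsilon,\delta\in(0,1)$, Algorithm 2 returns a set $A$ of at most $k$ candidates such that $\sigma(A,S)\ge(1-1/\mathrm e-\varepsilon)\,\mathrm{OPT}$ with probability at least $1-\delta$. Its worst-case running time is $\tilde O((m+n+|E_{\mathcal C}|)/\varepsilon^{17})$.*

We treat the two claims in turn. Below, $\varepsilon$ denotes the value after Line 1. Each execution of Line 8 removes more than an $\varepsilon$ fraction of $W$, so the inner loop runs at most $Q$ times in total.

**Approximation Guarantee.** Share a failure probability of $\delta/3$ among the score computations and another $\delta/3$ among the estimates in Line 10. Assume that none of them fails.

While the threshold is $\lambda$, every candidate satisfies $T_a(x)\le\lambda/(1-\varepsilon)^2$. For the first threshold this follows from $T_a\le n$. For a later one, $a$ was removed from $W$ during the previous threshold. At that time $(1-\varepsilon)T_a\le\widehat\Delta_a<\lambda/(1-\varepsilon)$, and $T_a$ has not increased since. Theorem 4.3, applied to an optimal set, now gives
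$$(1-\varepsilon)k\lambda\ge(1-\varepsilon)^3\big((1-\varepsilon)\mathrm{OPT}-F(x)\big)\ge(1-4\varepsilon)\mathrm{OPT}-F(x).\tag{6}$$

If the last threshold is reached, then $k\lambda\le\varepsilon\le\varepsilon\,\mathrm{OPT}$, and so $F(x)\ge(1-5\varepsilon)\mathrm{OPT}$.

Otherwise the loops end at Line 6 with $\|x\|_1=k$. View $x$ as moving continuously along the chosen segments, with time $\|x\|_1$. Up to a good index of a segment, the speed of $F$ is
$$\frac1{|W|}\sum_{a\in W}\partial_aF\ge(1-\varepsilon)\lambda,$$
because the derivatives are nonincreasing and are at least the scores at that index. This bound can fail only during the last $\zeta$ units of each segment, a total time of at most $Q\zeta\le\varepsilon$.

Let $\phi=(1-4\varepsilon)\mathrm{OPT}-F(x)$. This gap never increases, and by (6) it satisfies $\phi'\le-\phi/k$ for a total time of at least $k-\varepsilon$. Its final value is therefore at most $\mathrm e^{-(1-\varepsilon)}\mathrm{OPT}\le(1/\mathrm e+\varepsilon)\mathrm{OPT}$. In both cases,
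$$F(x)\ge(1-1/\mathrm e-5\varepsilon)\,\mathrm{OPT}.$$

A set drawn in Line 9 has spread at most $\mathrm{OPT}$ and expected spread at least $F(x)$. Its spread is thus at least $F(x)-\varepsilon\,\mathrm{OPT}$ with probability at least $\varepsilon$. Some drawn set achieves this with probability at least $1-\delta/3$. Line 10 loses at most $4\varepsilon\,\mathrm{OPT}$ more. The ratio is at least $1-1/\mathrm e-10\varepsilon$, which is the claimed ratio in terms of the input value of $\varepsilon$.

**Time Complexity.** There are at most $Q=\tilde O(\varepsilon^{-2})$ iterations. Each makes $O(\log(k/\zeta))$ score computations, which cost $\tilde O(M/\varepsilon^{15})$ apiece. Lines 9 and 10 take $\tilde O(M/\varepsilon^3)$ time. The total is $\tilde O(M/\varepsilon^{17})$. ∎

### 5.2 Comparison with AIS

The ratio $\sigma(\{v^\circ\})/\sigma(S)$ in (1) reflects work that AIS actually does. Take one isolated seed, a directed cycle of probability-one edges on the other $n-1$ nodes, and $k=1$. AIS samples until the seed covers a prescribed number of RR sets. In expectation it therefore generates $\Omega(n)$ RR sets of size $n-1$, which takes $\Omega(n^2)$ time. For fixed $\varepsilon$ and $\delta$, TRAIL takes $\tilde O(n)$ time on this instance.

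In general, Theorem 5.1 replaces the factor $k^2\sigma(\{v^\circ\})/\sigma(S)$ on $m+n$, and the factor $k$ on $|E_{\mathcal C}|$, by powers of $1/\varepsilon$ and logarithms. These powers are large, so AIS has the better bound when the seeds are influential and $k$ is small. We report no experiments and make no claim of practical speed.

## 6 Conclusion

Under the IC model, IMA admits a $(1-1/\mathrm e-\varepsilon)$-approximation in nearly linear time for each fixed $\varepsilon$, whatever the seed set and budget. Individual marginal gains are hard to estimate, but their trimmed versions can be sampled and are enough for greedy selection. The largest source of the exponent $17$ is the power $1/10$ in Theorem 4.2(a). Improving that power is a natural first step toward a practical algorithm with the same guarantee.
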